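\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\C}{\mathbb C}
\newcommand{\Cp}{\mathbb C_+}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\TT}{\mathbb T}
\newcommand{\one}{\mathbf 1}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fm}{\mathfrak m}
\newcommand{\AC}{\mathrm{AC}}
\newcommand{\dd}{\mathsf d}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{Gaussian fluctuations and rates of convergence for the normalized
Laplacian spectrum of preferential attachment graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\mu_n$ be the empirical spectral distribution of the normalized Laplacian of the affine
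preferential attachment multigraph with fixed out-degree $m\ge1$ and shift $\delta>-m$, in which
each new vertex samples its $m$ neighbors independently. For $m\ge2$ and $\delta=0$, Kharouf proved
that $\mu_n$ converges weakly in probability to a deterministic measure $\mu$. We find the size and
the limiting law of the error, for all $m\ge1$ and $\delta>-m$. If $f$ is $C^3$, then
$\sqrt n\int f\,d(\mu_n-\mu)$ is asymptotically centered Gaussian. For real-analytic $f$, the limiting
variance vanishes exactly when $f(x)+f(2-x)$ is constant. In the metric dual to $C^3$, the expected
distance from $\mu_n$ to $\mu$ is asymptotic to a positive constant times $n^{-1/2}$. The main step is
a bound $O((\log n)^5/n)$ on the bias for $C^5$ test functions, which also leads to the almost sure
Wasserstein rate $O(n^{-1/5}\log n)$. It is proved by interpolating between one graph of size $2n$ and
two independent graphs of size $n$.
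\end{abstract}

\section{Introduction}

\subsection{Motivation: the error in a spectral limit theorem}

The eigenvalues of the normalized Laplacian $L=I-D^{-1/2}AD^{-1/2}$ determine the average return
probabilities of the random walk on a graph. A limit theorem for their empirical spectral distribution
(ESD) replaces such quantities by those of an infinite model. To use this replacement on a finite
network, one needs to know the error. It has a random part, the fluctuation of the ESD around its mean,
and a deterministic part, the bias of that mean. This paper treats both for preferential attachment graphs.

\subsection{Preferential attachment and its local weak limit}

In preferential attachment (PA) \cite{BA}, each new vertex sends $m$ edges to older vertices, chosen
with probability proportional to degree plus a constant $\delta$. The degrees follow a power law with
exponent $3+\delta/m$, whose variance is infinite when $\delta\le0$. Berger, Borgs, Chayes and Saberi
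\cite{BBCS} identified the local weak limit, the P\'olya-point graph. Garavaglia, Hazra, van der Hofstad
and Ray \cite{GHHR} extended this to all $\delta>-m$. Quantitative couplings with the limit appear in
Lo \cite{Lo} for trees and in the work of Sly and Yang \cite{SY} on cutoff.

\subsection{Spectral limits and fluctuations for sparse graphs}

Limiting ESDs are usually derived from local weak limits \cite{BL}. For adjacency matrices, see
Bhamidi, Evans and Sen \cite{BES} on PA trees and Montealegre and Vu \cite{MV} on PA graphs. Dense PA
graphs are studied in \cite{MR}. The result closest to ours is that of Kharouf \cite{Kh}: for $m\ge2$
and $\delta=0$, the ESD of $L$ converges weakly in probability to the expected spectral measure at the root
of the P\'olya-point graph. That theorem gives neither a rate nor a fluctuation law.

For Erd\H os--R\'enyi graphs of bounded mean degree, central limit theorems for linear eigenvalue
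statistics, centered at their expectations, are due to Shcherbina and Tirozzi \cite{ST} and to
Benaych-Georges, Guionnet and Male \cite{BGM}. Dadedzi and Wagner \cite{DW} proved one for eigenvalue
multiplicities of random recursive trees. For models built from random permutations, Chen, Garza-Vargas,
Tropp and van Handel \cite{CGTV} control the bias of smooth statistics, using that the moments are
rational functions of $n$. We know of no earlier central limit theorem for general linear statistics, and no
earlier polynomial Wasserstein rate, for the spectrum of PA graphs with fixed $m\ge2$.

\subsection{Our contribution}

We work in the model of \cite{Kh}, where endpoints are sampled independently, and allow every fixed
$m\ge1$ and $\delta>-m$. Writing $\mu_n$ for the ESD and $\mu$ for its limit, we prove that
\[
 \sqrt n\Big(\int f\,d\mu_n-\int f\,d\mu\Big)\ \Rightarrow\ \mathcal N(0,\sigma^2(f)),
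 \qquad f\in C^3[0,2],
\]
and we determine the real-analytic $f$ for which $\sigma^2(f)=0$. In the metric dual to $C^3$, the expected
error has exact order $n^{-1/2}$. Heavy tails thus affect neither the scale nor the Gaussian form of the
fluctuations. We also obtain almost sure convergence at Wasserstein rate $O(n^{-1/5}\log n)$. We do not
claim that the exponent $1/5$ is optimal.

The main difficulty is to center at $\mu$ rather than at $\E\mu_n$. We compare graphs of sizes $n$ and
$2n$ directly, so no regularity of $\mu$ and no stability of the resolvent recursion on the limiting tree
is needed.

Several ingredients are borrowed. Comparing a system with two independent subsystems is the interpolation
method of Guerra and Toninelli \cite{GT}, used for sparse graphs by Bayati, Gamarnik and Tetali \cite{BGT}.
There the interpolation error has a sign. Here we show that it is small, using the symmetry between the two
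halves. Generating PA graphs by copying earlier half-edges is standard \cite{BB}. The fluctuations around the
mean are handled by martingales and stabilization, as in Penrose and Yukich \cite{PY}, followed by the
density argument of \cite{ST}. The passage from resolvent bounds to smooth functions is in the spirit of
\cite{HT}.

\subsection{Organization}

Section~\ref{s:model} contains the definitions and the main theorem. Section~\ref{s:half} encodes the graph by
independent variables. Section~\ref{s:clt} treats the fluctuations around the mean.
Sections~\ref{s:conc} and~\ref{s:double} carry out the interpolation, and Section~\ref{s:end} deduces
the bias bound and the theorem.

\section{Model, operators and main result}\label{s:model}

\subsection{The affine preferential attachment multigraph}

Fix an integer $m\ge1$ and a real $\delta>-m$. The multigraph $G_2$ has vertices $1,2$ and $m$ edges between
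them. For $t\ge3$, vertex $t$ is joined to $m$ vertices of $G_{t-1}$, sampled independently given $G_{t-1}$.
Each of them equals $v$ with probability
\[
 \frac{d_{t-1}(v)+\delta}{w_{t-1}},\qquad w_t:=2m(t-1)+\delta t,
\]
where $d_t(v)$ is the degree of $v$ in $G_t$. Positive constants $c,C$ depend only on $m$ and $\delta$ unless
stated otherwise, and may change from line to line.

\subsection{Empirical spectral distribution and test functions}

Let $A_n$ be the adjacency matrix of $G_n$, with multiplicities, and let $D_n$ be its degree matrix. The
eigenvalues $\lambda_1,\dots,\lambda_n$ of $L_n=I-D_n^{-1/2}A_nD_n^{-1/2}$ lie in $[0,2]$. Put
\[
 \mu_n=\frac1n\sum_{i=1}^n\delta_{\lambda_i},\qquad \bar\mu_n=\E\mu_n,\qquad
 \fm_n(z)=\int\frac{\mu_n(dx)}{x-z}\quad(z\in\Cp),
\]
where $\Cp$ is the open upper half-plane. Let $F_n,\bar F_n$ be the distribution functions of $\mu_n,\bar\mu_n$.

Let $\AC$ be the space of real absolutely continuous functions on $[0,2]$. For probability measures on $[0,2]$, set
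\[
 \dd_k(\mu',\mu'')=\sup\Big\{\Big|\int f\,d(\mu'-\mu'')\Big|:\ f\in C^k[0,2],\
 \max_{0\le j\le k}\|f^{(j)}\|_\infty\le1\Big\}.
\]
In particular, $\dd_1$ is the Wasserstein distance.

\subsection{The local weak limit and the limiting measure}

\begin{theorem}[Local weak limit {\cite{BBCS}, \cite[Theorem 1.5, model (E)]{GHHR}}]
For $m\ge1$ and $\delta>-m$, the graph $G_n$ rooted at a uniform vertex converges in distribution, in the local
topology, to a locally finite rooted tree $(G_\infty,o)$, the P\'olya-point graph with parameters $m,\delta$.
\end{theorem}

Let $\mu$ be the expected spectral measure at $o$ of the normalized Laplacian of $G_\infty$. Write $F$ for its
distribution function and $\fm$ for its Stieltjes transform. The moment $\int(1-x)^k\bar\mu_n(dx)$ is the expected
$k$-step return probability at a uniform vertex, which is a bounded local quantity. Hence, as in \cite{Kh},
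\begin{equation}\label{e:weak}
 \bar\mu_n\Rightarrow\mu .
\end{equation}

\subsection{Main result and roadmap}

Put $\varepsilon_n=n^{-1/5}\log n$. For $k\ge0$, define
\[
 q_k=\sqrt{\frac{k}{m(m+k)}},\qquad b_k(f)=f(1+q_k)+f(1-q_k)-2f(1).
\]

\begin{theorem}[Fluctuations and rates]\label{t:main}
Fix $m\ge1$ and $\delta>-m$.
\begin{enumerate}
\item There is a quadratic form $\sigma^2$ on $\AC$, with $0\le\sigma^2(f)\le m\|f'\|_1^2$, such that
\[
 \sqrt n\int f\,d(\mu_n-\bar\mu_n)\Rightarrow\mathcal N(0,\sigma^2(f))\qquad(f\in\AC).
\]
For $f\in C^3[0,2]$, the same holds with $\mu$ in place of $\bar\mu_n$.
\item If $b_k(f)\ne0$ for some $k$, then $\sigma^2(f)>0$. If $f$ is real-analytic near $[0,2]$, then
$\sigma^2(f)=0$ if and only if $f(x)+f(2-x)$ is constant. For every $z\in\Cp$, the variable
$\sqrt n(\fm_n(z)-\fm(z))$ converges in law to a centered Gaussian vector in $\C\cong\R^2$ that is not almost
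surely zero.
\item The sequence $\sqrt n\,\E\,\dd_3(\mu_n,\mu)$ converges to a limit in $(0,\infty)$.
\item For $1\le k\le5$ and $n\ge3$, we have $\dd_k(\bar\mu_n,\mu)\le C\varepsilon_n^k$.
\item Almost surely, for all large $n$, we have $\dd_1(\mu_n,\mu)\le C\varepsilon_n$ and
\[
 |\fm_n(z)-\fm(z)|\le\frac C{\Im z}\sqrt{\frac{\log n}n}+C\Big(\frac{\varepsilon_n}{\Im z}\Big)^5
 \qquad\text{for all }z\in\Cp .
\]
\end{enumerate}
\end{theorem}

\paragraph{Roadmap of the proof.} There are five steps.

\smallskip\noindent\textbf{Step 1: independent pointers.}
We write $L_n$ as the compression of a fixed matrix to a subspace cut out by independent linear constraints.

\smallskip\noindent\textbf{Step 2: fluctuations around the mean.}
Revealing the constraints in order gives a martingale with bounded increments. Its quadratic variation obeys a
law of large numbers.

\smallskip\noindent\textbf{Step 3: two copies.}
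We grow two graphs separately until time $T$ and jointly afterwards. The empirical laws of the diagonal Green
functions on the two halves are close in a logarithmic energy norm.

\smallskip\noindent\textbf{Step 4: doubling.}
When $T$ changes by one, the first-order effect on the smoothed eigenvalue count vanishes by symmetry. Step 3 and
the Ward identity bound what remains.

\smallskip\noindent\textbf{Step 5: the bias.}
We sum over the sizes $n,2n,4n,\dots$ and remove the smoothing.

\section{Half-edge representation and resolvent identities}\label{s:half}

\subsection{Pointers and interlacing}

Both half-edges of an edge created at time $t\ge3$ are \emph{born} at time $t$. The one at vertex $t$ is a
\emph{tail} and the other is a \emph{head}. The half-edges of $G_2$ all count as tails, and those at vertex
$t\in\{1,2\}$ are born at time $t$. Give each tail weight $1+\delta/m>0$ and each head weight $1$. A vertex of
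degree $d$ then carries weight $d+\delta$. So $G_n$ can be generated as follows. Every head $h$
\emph{independently} chooses a \emph{pointer} $\pi(h)$ among the half-edges born strictly earlier, with
probability proportional to weight, and is placed at the same vertex as $\pi(h)$.

We also use configurations in which some heads are \emph{cut}, that is, have no pointer. The \emph{blocks} of a
configuration $\Gamma$ are the classes of the equivalence relation generated by joining the $m$ tails of each
original vertex, and joining each uncut head to its pointer. We regard $\Gamma$ as a multigraph whose vertices are
the blocks. Write $d_v$ for the size of the block of a half-edge $v$. Let $S_h$ consist of $h$ and all heads whose
chain of pointers reaches $h$. Cutting an uncut head $h$ splits its block into $S_h$ and a nonempty remainder.
We call the result $\Gamma^h$, and mark its associated objects with a superscript $h$.

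Let $H$ be the set of half-edges, and let $J$ be the permutation matrix that exchanges the two halves of each
edge. Put $K=I-J$, so $\|K\|\le2$. Let $V\subset\C^H$ be the space of functions constant on blocks, and let $\Pi$
be the orthogonal projection onto $V$. In the basis of normalized indicators of blocks,
\[
 L_\Gamma:=\Pi K\Pi|_V
\]
is the normalized Laplacian of $\Gamma$. Let $N_\Gamma(x)$ be the number of its eigenvalues in $(-\infty,x]$.

We use the Efron--Stein inequality \cite{BLM} in the following form. If $Y$ is a function of independent pointers
with values in a Hilbert space, and $Y^h$ does not depend on $\pi(h)$, then
\begin{equation}\label{e:ES}
 \E\|Y-\E Y\|^2\le\sum_h\E\|Y-Y^h\|^2 .
\end{equation}

\begin{lemma}[Bounded differences]\label{l:bd}
We have $0\le N_{\Gamma^h}-N_\Gamma\le1$. Redirecting one pointer changes $N_\Gamma(x)$ by at most $1$ and
$\Tr f(L_\Gamma)$ by at most $\|f'\|_1$, for $f\in\AC$. Moreover,
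\[
 \Var\Tr f(L_n)\le mn\|f'\|_1^2,\qquad \Var F_n(x)\le m/n,
\]
and almost surely $\|F_n-\bar F_n\|_\infty\le C\sqrt{(\log n)/n}$ for all large $n$.
\end{lemma}

\begin{proof}
The space $V$ has codimension one in $V^h$, so the first claim is Cauchy interlacing. Two configurations that
differ only in $\pi(h)$ have the same $\Gamma^h$ and the same number of blocks. This and integration by parts give
the second claim. The variance bounds follow from \eqref{e:ES}. McDiarmid's inequality \cite{BLM} gives
$\PP(|F_n(x)-\bar F_n(x)|>s)\le2e^{-2ns^2/m}$, and the same for left limits. Apply this at the $j/n$-quantiles of
$\bar F_n$, and use monotonicity and the Borel--Cantelli lemma.
\end{proof}

\subsection{Cutting and attaching heads}

For $z=E+i\eta\in\Cp$, let $R=(L_\Gamma-z)^{-1}$, extended by zero on $V^\perp$. This is a complex symmetric
$H\times H$ matrix with $\|R\|\le1/\eta$ and $\Im R=\eta R^*R$. In particular, we have the Ward identity
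\begin{equation}\label{e:ward}
 \eta\|Rx\|^2=\Im(x^\top Rx)\qquad(x\in\R^H).
\end{equation}
On the domain $\mathcal D=\{E+i\eta:-1\le E\le3,\ 0<\eta\le1\}$, we also have
\begin{equation}\label{e:lower}
 \Im R\ge\frac\eta{10}\Pi,\qquad\text{so}\qquad\Im R(v,v)\ge\frac\eta{10d_v}.
\end{equation}
Define the smoothed counting function
\begin{equation}\label{e:theta}
 \Theta_\Gamma(z)=\sum_j\arg\frac1{\lambda_j(L_\Gamma)-z}
 =\int_\R\frac{\eta\,N_\Gamma(x)}{(x-E)^2+\eta^2}\,dx,
\end{equation}
with arguments in $(0,\pi)$. By Lemma~\ref{l:bd}, cutting one head changes $\Theta_\Gamma$ by at most $\pi$.

\begin{lemma}[Cutting one head]\label{l:cut}
Let $e_h$ be a real unit vector spanning $V^h\ominus V$, and put $\phi_h=e_h-RKe_h$. Then
$R^h-R=\phi_h\phi_h^\top/\zeta_h$ for a scalar $\zeta_h$ with $|\zeta_h|\ge\eta\|\phi_h\|^2\ge\eta$.
\end{lemma}

\begin{proof}
Block inversion on $V\oplus\C e_h$ gives the identity with $\zeta_h=e_h^\top Ke_h-z-(Ke_h)^\top RKe_h$.
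Since $RKe_h\in V$ is orthogonal to $e_h$, \eqref{e:ward} gives
$-\Im\zeta_h=\eta(1+\|RKe_h\|^2)=\eta\|\phi_h\|^2$.
\end{proof}

Let $\mathcal S$ be the convex set of complex symmetric $2\times2$ matrices with positive definite imaginary part.
For $Q\in\mathcal S$ and $\mathbf q=(-Q_{12}/Q_{11},1)^\top$, the first entry of $Q\mathbf q$ vanishes. Hence
\begin{equation}\label{e:schur}
 \Im(Q_{22}-Q_{12}^2/Q_{11})=\mathbf q^*(\Im Q)\mathbf q>0 .
\end{equation}
Thus $\fa(Q):=\arg Q_{11}+\arg(Q_{22}-Q_{12}^2/Q_{11})\in(0,2\pi)$ is a continuous branch of $\arg\det Q$ on
$\mathcal S$.

\begin{lemma}[Attaching two heads]\label{l:attach}
Let $u_1\ne u_2$ be cut heads of $\Gamma$, and let $v_1,v_2$ be half-edges born before both. Let $\Gamma'$ be
obtained by setting $\pi(u_i)=v_i$. Put $x_i=\one_{u_i}-\one_{v_i}$ and $Q=(x_i^\top Rx_j)_{i,j\le2}$.
Then $Q\in\mathcal S$ and $\Theta_\Gamma-\Theta_{\Gamma'}=\fa(Q)$.
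\end{lemma}

\begin{proof}
The blocks $S_{u_1},S_{u_2}$ are distinct and contain neither $v_1$ nor $v_2$. So $\Pi x_1,\Pi x_2$ are linearly
independent, and $Q\in\mathcal S$ by \eqref{e:ward}. Their orthogonal complement in $V$ is the space belonging to
$\Gamma'$. By Jacobi's complementary minor formula, $\det Q$ is a positive multiple of
$\det(L_{\Gamma'}-z)/\det(L_\Gamma-z)$. The identity therefore holds modulo $2\pi$. Both sides are continuous on
$\Cp$ and tend to $\pi$ when $z=i\eta$ and $\eta\to\infty$.
\end{proof}

\section{Local weak convergence and fluctuations around the mean}\label{s:clt}

\subsection{The local limit of three pointer families}

Let $\pi,\pi',\pi''$ be independent copies of the pointers of $G_n$. Denote the heads born at time $t$ by
$(t,1),\dots,(t,m)$. The \emph{type} of a half-edge records its index in $\{1,\dots,m\}$ and whether it is a head or
a tail. Let $\mathfrak p$ be the law on the $2m$ types that is proportional to weight.

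Define a marked directed graph $U_n$ on the \emph{nodes} $1,\dots,n$. For each head $(t,i)$ and each of the three
copies, draw an arc from $t$ to the birth time of the corresponding pointer. The arc carries a \emph{label}, made of
$i$ and the copy, and the type of its target. The arcs are independent. For $3\le s<t$, a given arc from $t$ ends at
$s$ with type $\tau$ with probability
\begin{equation}\label{e:arc}
 \mathfrak p(\tau)\frac{2m+\delta}{w_{t-1}}=\frac{\mathfrak p(\tau)}t\big(1+O(1/t)\big).
\end{equation}

Let $\TT$ be the following branching tree. The root $o$ has a uniform birth time $x_o\in(0,1)$. Consider a node born
at time $x$. For each of the $3m$ labels it has an outgoing arc. Unless this is the arc that joins the node to its
parent, it leads to a new node born uniformly in $(0,x)$. For each label, the node also receives arcs from new nodes,
born at the points of a Poisson process of intensity $dy/y$ on $(x,1)$. New arcs get independent types of law
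$\mathfrak p$.

The \emph{shape} of a ball $B_r$ is its isomorphism class as a rooted marked directed graph, together with the order
of the birth times of its nodes.

\begin{lemma}[Law of large numbers for shapes]\label{l:lln}
For $x\in[0,1)$, $r\ge0$ and any set $\mathcal B$ of shapes,
\[
 \frac1n\#\{t\ge xn:B_r(U_n,t)\in\mathcal B\}\to\PP\big(x_o\ge x,\ B_r(\TT,o)\in\mathcal B\big)
 \quad\text{in }L^2 .
\]
\end{lemma}

\begin{proof}
Explore the $r$-balls of two independent uniform nodes. To process a node, reveal all arcs into and out of it.
Abort on finding more than $M$ nodes, or a node smaller than $n/M$. In this proof, implicit constants depend on $M$.

At each stage the unrevealed arcs are independent, and are conditioned only to avoid the processed nodes. For arcs
with source at least $n/M$, this multiplies \eqref{e:arc} by $1+O(1/n)$. So the outgoing arcs of the next node are
uniform up to total variation $O(1/n)$. Its incoming arcs come from independent trials with success probabilities
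$(1+O(1/n))/t$, one for each source $t$ and label. They can be coupled with the Poisson processes above, time $y$
corresponding to node $\lceil ny\rceil$, with error $O(1/n)$. A new arc joins two already discovered nodes with
probability $O(1/n)$.

Balls in $\TT$ are finite and have positive birth times. Letting $n\to\infty$ and then $M\to\infty$, we can thus
couple the two balls with those of two independent copies of $\TT$, with probability tending to one. This gives
convergence of the first two moments.
\end{proof}

A \emph{rule} selects one of the three pointers for each head $(t,i)$, depending only on $i$ and on whether $t$ is
before, equal to, or after the root. A rule defines blocks and a multigraph, both from $U_n$ and from $\TT$.

\begin{lemma}[Finite blocks]\label{l:finite}
For every rule and every value of $x_o\in(0,1]$, the multigraph defined from $\TT$ is almost surely a locally finite
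forest.
\end{lemma}

\begin{proof}
A path with monotone birth times does not backtrack. It therefore takes finitely many steps towards the root and then
moves away from it. A chain of pointers moving away from the root hits a tail at each step with a fixed positive
probability, so all chains end. Starting from a node born at $x$ and repeatedly following incoming arcs away from the
root produces a Yule process of rate $3m$ run for time $\log(1/x)$, which is finite. Hence only finitely many nodes
have a directed path to a given node, and all blocks are finite.

Replace each node by a star whose center is its set of tails and whose leaves are its heads. With the selected arcs,
these stars form a forest. The multigraph is obtained by contracting the arcs.
\end{proof}

\subsection{The central limit theorem}

Order the heads lexicographically, and write $X(\pi)=\Tr f(L_n)$. Define
\[
 \nabla'_h=X(\pi_{\le h},\pi'_{>h})-X(\pi_{<h},\pi'_{\ge h}),
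\]
and define $\nabla''_h$ in the same way with $\pi''$. The two configurations differ in one pointer, so
$|\nabla'_h|,|\nabla''_h|\le\|f'\|_1$.

Suppose that $f$ is a polynomial. Then $X$ is a linear combination of sums over closed walks of bounded length, each
walk weighted by the product of the reciprocal degrees along it. Only walks that visit the old or the new block of $h$
contribute to $\nabla'_h$. By Lemma~\ref{l:finite}, the same finite sums define variables $\nabla'_i,\nabla''_i$ on
$\TT$ for the head $(o,i)$. Almost surely they are \emph{determined by a finite ball}: for some $r$, every rooted
marked graph whose $r$-ball has the shape of $B_r(\TT,o)$ gives the same values. All possible shapes occur in some
$U_n$, so the bound $\|f'\|_1$ holds on $\TT$ too. By continuity, $\nabla'_i,\nabla''_i$ extend linearly to $f\in\AC$
with the same bound. Set
\begin{equation}\label{e:sigma}
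 \sigma^2(f)=\sum_{i=1}^m\E[\nabla'_i\nabla''_i].
\end{equation}

\begin{proposition}[Gaussian fluctuations]\label{p:clt}
For $f\in\AC$, we have $\Var X/n\to\sigma^2(f)$ and $(X-\E X)/\sqrt n\Rightarrow\mathcal N(0,\sigma^2(f))$. Also,
\begin{equation}\label{e:varlow}
 \sigma^2(f)\ge\E[\nabla'_m\nabla''_m;\,x_o\ge x]\qquad(0\le x<1).
\end{equation}
\end{proposition}

\begin{proof}
First let $f$ be a polynomial, and put $\xi_h=\E[X\mid\pi_{\le h}]-\E[X\mid\pi_{<h}]$. Given $\pi$, the variables
$\nabla'_h,\nabla''_h$ are independent with mean $\xi_h$. So $|\xi_h|\le\|f'\|_1$ and
$\xi_h^2=\E[\nabla'_h\nabla''_h\mid\pi]$.

Apply Lemma~\ref{l:lln} to the shapes of radius $r$ that determine $\nabla'_i\nabla''_i$, and let $r\to\infty$. Since the
variables are bounded, $n^{-1}\sum_{t\ge xn}\nabla'_{(t,i)}\nabla''_{(t,i)}$ converges in $L^1$ to
$\E[\nabla'_i\nabla''_i;x_o\ge x]$. Conditioning on $\pi$ gives
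\[
 \frac1n\sum_{t\ge xn}\xi_{(t,i)}^2\to\E[\nabla'_i\nabla''_i;\,x_o\ge x]\quad\text{in }L^1 .
\]
This proves \eqref{e:varlow}, and shows that $n^{-1}\sum_h\xi_h^2\to\sigma^2(f)$ in $L^1$. For uniformly bounded martingale
differences, this convergence implies both remaining claims \cite[Theorem 3.2]{HH}.

For $f\in\AC$, choose polynomials $p$ with $\|f'-p'\|_1\to0$. By Lemma~\ref{l:bd},
$n^{-1}\Var\Tr(f-p)(L_n)\le m\|f'-p'\|_1^2$ uniformly in $n$, so all three claims pass to $f$.
\end{proof}

\subsection{Positivity of the variance}

\begin{proposition}[Nondegeneracy]\label{p:pos}
Let $f\in\AC$. If $b_k(f)\neq0$ for some $k$, then $\sigma^2(f)>0$. If $f(x)+f(2-x)$ is constant, then $\sigma^2(f)=0$.
\end{proposition}

\begin{proof}
In the second case, $f-f(1)$ can be approximated in the seminorm $\|f'\|_1$ by odd polynomials in $1-x$. For these
$\nabla'_i=0$, because a forest has no closed walk of odd length. We turn to the first claim.

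\smallskip\noindent\textbf{Step 1: the youngest vertex.}
Let $\TT_1$ be the tree with $x_o=1$, and write $\E_1$ for its expectation. Given $x_o=x$, delete from $\TT$ the nodes born
after $x$, with the subtrees beyond them, and divide all birth times by $x$. The result has the law of $\TT_1$. Each
surviving node has lost a Poisson number of neighbors, with mean $3m\log(1/x)$. Therefore
\[
 \E[\nabla'_m\nabla''_m\mid x_o=x]\to\E_1[\nabla'_m\nabla''_m]\qquad(x\uparrow1),
\]
first for polynomials and then for $f\in\AC$.

In $\TT_1$ the head $h=(o,m)$ is the last one. So $\nabla'_m$, $\nabla''_m$ and $\nabla''_m-\nabla'_m$ are the effects of moving
$h$ between two of its three targets, while all other heads follow $\pi$. The three targets, with their subtrees, are
exchangeable. These three variables thus have equal second moments, and
$\E_1[\nabla'_m\nabla''_m]=\frac12\E_1[(\nabla'_m)^2]$. By \eqref{e:varlow}, it suffices to show that $\nabla'_m\ne0$ with positive
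probability in $\TT_1$.

\smallskip\noindent\textbf{Step 2: a star surrounded by large degrees.}
Let $k\ge1$ be minimal with $b_k(f)\ne0$, and let $d_0$ be large. Consider the following event.
\begin{itemize}
\item The pointer $\pi(h)$ is a tail of a node $v$. Exactly $k-1$ other $\pi$-pointers go to the tails of $v$. They come
from nodes $v_1,\dots,v_{k-1}$. No $\pi$-pointer goes to the tails of these nodes, or to the heads that join them to $v$.
\item The pointer $\pi'(h)$, and each remaining $\pi$-pointer from $o,v,v_1,\dots,v_{k-1}$, goes to a tail of a node whose tails
receive at least $d_0$ further $\pi$-pointers.
\end{itemize}
This event prescribes finitely many types and Poisson counts, and has positive probability.

On this event, under $\pi$, the vertices $o,v,v_1,\dots,v_{k-1}$ span a star. Its center has degree $m+k$, and its $k$ leaves
have degree $m$. The corresponding submatrix of the Laplacian has eigenvalues $1\pm q_k$, and all its other eigenvalues
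equal $1$. After $h$ is moved to $\pi'(h)$, the same holds with $q_{k-1}$ in place of $q_k$.

For a polynomial $p$, compute $\nabla'_m(p)$ in a finite configuration whose ball has the required shape. In both
Laplacians, delete the entries between these $k+1$ vertices and the rest. This is a change of trace norm
$O_k(d_0^{-1/2})$. On the rest, the two matrices differ only by a factor $1+O(1/d_0)$ in the off-diagonal entries of one row
and column. This difference has trace norm $O(1/d_0)$. Hence, uniformly on the event,
\[
 \nabla'_m(p)=b_k(p)-b_{k-1}(p)+O_{p,k}(d_0^{-1/2}).
\]
Choose $p$ with $\|f'-p'\|_1$ small, and then $d_0$ large. On the event, $\nabla'_m(f)$ is then as close as we wish to
$b_k(f)\neq0$.
\end{proof}

\section{Concentration of Green functions in a doubled graph}\label{s:conc}

\subsection{The interpolating graphs}

Fix $n\ge3$ and $z\in\mathcal D$ with $\eta\ge1/n$. Take two copies, with \emph{colors} $+$ and $-$, of the half-edges of $G_n$.
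Let $\nu_t^\pm$ be the probability measure, proportional to weight, on the half-edges of color $\pm$ born before time $t$.
Put $\nu_t=(\nu_t^++\nu_t^-)/2$.

For $2\le T\le n$, define a configuration $\Gamma_T$ with independent pointers. A head of color $\pm$ born at time $t$ uses the
law $\nu_t^\pm$ if $t\le T$, and the law $\nu_t$ if $t>T$. Thus $\Gamma_n$ consists of two independent copies of $G_n$, and we
shall see that $\Gamma_2$ is close to $G_{2n}$.

Now fix $3\le T\le n$ and two heads $u_1\ne u_2$ born at time $T$. Until the end of Section~\ref{s:second}, $\Gamma$ denotes the
following variant of $\Gamma_T$: the heads $u_1,u_2$ are cut, and each other head born at time $T$ uses an arbitrarily
prescribed one of $\nu_T^+,\nu_T^-$. Call a half-edge \emph{old} if it is born before $T$. Put
\[
 \nu=\nu_T,\qquad\Delta=\tfrac12(\nu_T^+-\nu_T^-),\qquad
 \gamma_t=\frac m{w_{t-1}},\qquad\Lambda_t=\prod_{s=t+1}^n(1+\gamma_s),\qquad\Lambda=\Lambda_T .
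\]
Then $|\Delta(v)|=\nu(v)\le C/T$, $\sum_v\Delta(v)=0$ and $1\le\Lambda\le n^C$. Exchanging the two colors on the old half-edges
preserves the pairing $J$, and preserves the joint law of the pointers of all heads not born at time $T$. We call this
the \emph{color symmetry}.

\begin{lemma}[A regular event]\label{l:good}
There is $C_0\ge1$ such that, with $\ell=C_0\log n$, the following event $\mathcal G$ has probability at least $1-Cn^{-4}$.
\begin{enumerate}
\item[(i)] Every half-edge belongs to at most $\ell$ of the sets $S_h$.
\item[(ii)] $|S_h|\le\Lambda\ell$ for every head $h$ that is not old.
\item[(iii)] Let $\Gamma'$ arise from $\Gamma$ by cutting one head, or by cutting any set (possibly empty) of heads born at time
$T$. If a block of $\Gamma'$ has $d$ elements, of which $k$ are old, then $k\min(d,\Lambda\ell)\le C\ell d$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: chains.}
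A head born at time $t$ points to a head born at a given time $s<t$ with probability at most $C/t\le C/s$. So the chain
from a given head contains $j$ further heads with probability at most $(C\log n)^j/j!$. A union bound gives (i) for
large $C_0$.

\smallskip\noindent\textbf{Step 2: exponential moments.}
Let $t_0\ge T$, condition on the pointers up to time $t_0$, and let $\mathcal A_{t_0}$ be a set of half-edges born by then.
For $t>t_0$, form $\mathcal A_t$ by adding to $\mathcal A_{t-1}$ the heads born at time $t$ that point into it. Let $Z_t$ be the
weight of $\mathcal A_t$. Given the past, $Z_t-Z_{t-1}$ is binomial with mean $\gamma_tZ_{t-1}$. For $|\lambda|\le1$, it follows that
\[
 \E[e^{\lambda Z_t}\mid\text{past}]\le\exp\big(((1+\gamma_t)\lambda+\gamma_t\lambda^2)Z_{t-1}\big).
\]
Put $\lambda_n=\pm1/(8\Lambda)$, $\lambda_{t-1}=(1+\gamma_t)\lambda_t+\gamma_t\lambda_t^2$ and $\tilde\lambda_t=\lambda_t\Lambda/\Lambda_t$. Then
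\[
 0\le\tilde\lambda_{t-1}-\tilde\lambda_t\le\tilde\lambda_t^2\,(\Lambda_{t-1}-\Lambda_t)/\Lambda .
\]
Backward induction gives $|\tilde\lambda_t|\le1/4$ and $0\le\tilde\lambda_t-\tilde\lambda_n\le1/16$ for $T\le t\le n$. Consequently,
\begin{equation}\label{e:mgf}
 \E e^{Z_n/(8\Lambda)}\le e^{Z_{t_0}/4},\qquad\text{and, if }t_0=T,\quad\E e^{-Z_n/(8\Lambda)}\le e^{-Z_T/16}.
\end{equation}
Take $\mathcal A_{t_0}=\{h\}$, where $h$ is born at time $t_0$. The first bound gives
$\PP(|S_h|>\Lambda\ell)\le2e^{-\ell/8}$, which proves (ii).

\smallskip\noindent\textbf{Step 3: blocks with many old half-edges.}
The old parts of the blocks in (iii) form a family of at most $Cn$ sets, determined by the pointers of old heads. Take one of
them, of size $k\ge\ell$, as $\mathcal A_T$. By \eqref{e:mgf}, $\PP(Z_n\le\Lambda Z_T/4)\le e^{-Z_T/32}\le e^{-c\ell}$. So with the
required probability, $|\mathcal A_n|\ge c\Lambda k$ for all these sets.

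The block contains $\mathcal A_n$, except possibly for one set $S_h$ with $h$ born after $T$. By (ii),
$d\ge c\Lambda k-\Lambda\ell$. Thus every block satisfies either $k\le C\ell$ or $d\ge c\Lambda k/2$, and (iii) holds in both cases.
\end{proof}

For old $v$, define
\[
 \kappa=\frac\eta{20\Lambda\ell},\qquad g(v)=R(v,v)+i\kappa,\qquad y(v)=\Im g(v).
\]
The shift $\kappa$ limits the influence of vertices of very large degree. Indeed, \eqref{e:lower} gives
$y(v)\ge\eta/(20\min(d_v,\Lambda\ell))$. Summing block by block and using (iii), we find that on $\mathcal G$
\begin{equation}\label{e:key}
 \sum_v\nu(v)\frac{|\varphi(v)|^2}{y(v)}\le\rho\eta\|\varphi\|^2\quad(\varphi\in V),
 \qquad\text{where }\rho:=\frac{C_1\ell}{T\eta^2}
\end{equation}
and $C_1$ is a suitable constant. The same holds for each $\Gamma'$ in (iii), with its own $V$ and $y$.

\subsection{A logarithmic energy norm}

For a finitely supported real measure $\alpha$ on $\Cp$ with total mass zero, put
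\[
 \hat\alpha(s)=\int e^{isg}\,\alpha(dg),\qquad\|\alpha\|_*^2=\int_0^\infty|\hat\alpha(s)|^2\,\frac{ds}s .
\]
We identify $\alpha$ with $\hat\alpha\in L^2(ds/s)$. Below, constant functions count as fractional linear.

\begin{lemma}[Properties of the energy norm]\label{l:energy}
\leavevmode
\begin{enumerate}
\item[(a)] If $\Phi$ is fractional linear and $|\Phi|\le r$ on $\Cp$, then $|\int\Phi\,d\alpha|\le r\|\alpha\|_*$.
\item[(b)] If $\psi:\Cp\to\Cp$ is fractional linear, then
$|\iint\log(g_2+\psi(g_1))\,\alpha(dg_1)\alpha(dg_2)|\le\|\alpha\|_*^2$.
\item[(c)] For $g,g'\in\Cp$, put $p=|g-g'|/|g-\overline{g'}|$ and $q=|g-g'|^2/(4\,\Im g\,\Im g')$. Then
$\|\delta_g-\delta_{g'}\|_*^2\le p^2(1+\log(1+q))$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the Paley--Wiener theorem for the Bergman space \cite{DGM}. A holomorphic $\Phi$ on $\Cp$ has square-integrable
derivative if and only if $\Phi'(g)=i\int_0^\infty\chi(s)e^{isg}ds$ for some $\chi\in L^2(ds/s)$. In that case
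$\int_{\Cp}|\Phi'|^2=\pi\int|\chi|^2ds/s$. Since $\int\Phi\,d\alpha=\int\chi\hat\alpha\,ds/s$, we get
\[
 \|\alpha\|_*=\sup\Big\{\Big|\int\Phi\,d\alpha\Big|:\ \int_{\Cp}|\Phi'|^2\le\pi\Big\}.
\]
In (a), $\int|\Phi'|^2$ is the area of $\Phi(\Cp)$, which is at most $\pi r^2$.

In (b), a change of variables gives $\int|(\Phi\circ\psi)'|^2\le\int|\Phi'|^2$. So the image $\alpha'$ of $\alpha$ under $\psi$ satisfies
$\|\alpha'\|_*\le\|\alpha\|_*$. By the identity $\log(-ig)=\int_0^\infty(e^{-s}-e^{isg})\,ds/s$, the double integral equals
$-\int\hat\alpha\,\hat\alpha'\,ds/s$. Now apply Cauchy--Schwarz.

The same identity gives $\|\delta_g-\delta_{g'}\|_*^2=\log(1+q)$. Part (c) follows from $p^2=q/(1+q)$ and $\log(1+q)\le q$.
\end{proof}

\subsection{The two colors have nearly the same Green functions}

In this subsection, sums over $h$ run over the uncut heads of $\Gamma$.

\begin{lemma}[Almost orthogonality of the cuts]\label{l:bessel}
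On $\mathcal G$, for all $\varphi\in\C^H$ and $v\in H$,
\[
 \sum_h|e_h^\top\varphi|^2\le3\ell\|\varphi\|^2,\qquad\sum_hd_v^h\,e_h(v)^2\le2\ell .
\]
\end{lemma}

\begin{proof}
It is enough to consider one block, of size $d$. Put $a=|S_h|$. Up to sign, $e_h$ equals $\sqrt{(d-a)/(ad)}$ on $S_h$,
equals $-\sqrt{a/((d-a)d)}$ on the rest of the block, and vanishes elsewhere.

For the first bound we may assume that $\varphi$ sums to zero on the block. Then
\[
 |e_h^\top\varphi|^2=\frac d{a(d-a)}\Big|\sum_{u\in S_h}\varphi(u)\Big|^2\le\frac d{d-a}\|\varphi\one_{S_h}\|^2 .
\]
By (i), the heads with $a\le d/2$ contribute at most $2\ell\|\varphi\|^2$. Any two sets $S_h$ are nested or disjoint. Those with
$a>d/2$ are therefore nested, so there are at most $\ell$ of them. Each contributes at most $\|\varphi\|^2$.

For the second bound, $d_v^he_h(v)^2$ is at most $1$ if $v\in S_h$, and equals $|S_h|/d$ for the other $v$ in the block. By (i),
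the first case occurs at most $\ell$ times, and $\sum_h|S_h|\le\ell d$.
\end{proof}

\begin{proposition}[Concentration]\label{p:conc}
The measure $\alpha=\sum_v\Delta(v)\delta_{g(v)}$ satisfies $\E\|\alpha\|_*^2\le C\ell^3/(T\eta^4)$.
\end{proposition}

\begin{proof}
\textbf{Step 1: one cut.}
Put $p_h(v)=|g(v)-g^h(v)|/|g(v)-\overline{g^h(v)}|\le1$ and $P_h=\sum_v\nu(v)p_h(v)$. In every configuration, $|g(v)|\le2n$
and $y(v)\ge\kappa\ge n^{-C}$. So Lemma~\ref{l:energy}(c) and the triangle inequality give
\begin{equation}\label{e:onecut}
 \|\alpha-\alpha^h\|_*\le C\sqrt\ell\,P_h .
\end{equation}
By Lemma~\ref{l:cut},
\begin{equation}\label{e:ph}
 p_h(v)\le\frac{|\phi_h(v)|^2}{\eta\|\phi_h\|^2\,(y(v)+y^h(v))}.
\end{equation}
Since $\phi_h\in V^h$, inequality \eqref{e:key} for $\Gamma^h$ gives $P_h\le\rho$ on $\mathcal G$.

\smallskip\noindent\textbf{Step 2: the sum over all cuts.}
We have $\|\phi_h\|\ge1$ and $\phi_h(v)=e_h(v)-e_h^\top KR\one_v$. On $\mathcal G$, by \eqref{e:ph}, \eqref{e:lower} and
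Lemma~\ref{l:bessel},
\[
 \sum_hp_h(v)\le\frac2\eta\sum_h\Big(\frac{e_h(v)^2}{y^h(v)}+\frac{|e_h^\top KR\one_v|^2}{y(v)}\Big)
 \le\frac2\eta\Big(\frac{20\ell}\eta+\frac{12\ell\|R\one_v\|^2}{y(v)}\Big)\le\frac{64\ell}{\eta^2}.
\]
The last step uses $\eta\|R\one_v\|^2\le y(v)$, which follows from \eqref{e:ward}. Hence $\sum_hP_h^2\le64\rho\ell/\eta^2$ on
$\mathcal G$. Off $\mathcal G$ we use $\sum_hP_h^2\le Cn$. As $\alpha^h$ does not depend on $\pi(h)$, \eqref{e:ES} and \eqref{e:onecut} give
$\E\|\alpha-\E\alpha\|_*^2\le C\ell^3/(T\eta^4)$.

\smallskip\noindent\textbf{Step 3: the mean.}
Let $\alpha^\circ$ be the measure obtained when all heads born at time $T$ are cut. By the color symmetry, $\alpha^\circ$ and
$-\alpha^\circ$ have the same law, so $\E\alpha^\circ=0$. Step 1 applies to each of the $2m-2$ successive cuts leading from $\alpha$ to
$\alpha^\circ$, because (iii) covers all the intermediate configurations. Therefore $\|\E\alpha\|_*\le C\sqrt\ell(\rho+n^{-4})$.
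The square of this is at most $C\ell^3/(T\eta^4)$.
\end{proof}

\section{Comparison of sizes $n$ and $2n$}\label{s:double}

\subsection{The second-order term}\label{s:second}

For old $v_1,v_2$, let $Q(v_1,v_2)$ be the matrix of Lemma~\ref{l:attach}.

\begin{proposition}[Effect of two colors]\label{p:second}
On $\mathcal G$,
\[
 \Big|\sum_{v_1,v_2}\Delta(v_1)\Delta(v_2)\,\fa(Q(v_1,v_2))\Big|\le C(\rho+\|\alpha\|_*^2).
\]
\end{proposition}

\begin{proof}
\textbf{Step 1: decomposition.}
Let $M_0=(R(u_i,u_j))_{i,j\le2}$ and $M=M_0-i\kappa I$. By \eqref{e:lower} and (ii), $\Im M_0\ge2\kappa I$. So
$\Im M\ge\frac12\Im M_0>0$. Put $\mathbf r(v)=(R(u_1,v),R(u_2,v))^\top$, and let $B$ be the matrix with columns
$\mathbf r(v_1),\mathbf r(v_2)$. With $g_i=g(v_i)$ and $y_i=y(v_i)$, we have $Q=Q_0+\mathcal E$, where
\[
 Q_0=M+\diag(g_1,g_2),\qquad
 \mathcal E=-B-B^\top+R(v_1,v_2)\begin{pmatrix}0&1\\1&0\end{pmatrix}.
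\]
Let $Y=\Im Q_0$. The matrix $Y^{-1/2}Q_0Y^{-1/2}$ is a real symmetric matrix plus $iI$. Hence
\begin{equation}\label{e:Y}
 \|Y^{1/2}Q_0^{-1}Y^{1/2}\|\le1,\qquad Y\ge\Im M,\qquad Y\ge\diag(y_1,y_2).
\end{equation}

Put $r(v)=\|(\Im M)^{-1/2}\mathbf r(v)\|/\sqrt{y(v)}$. Each coordinate of $(\Im M)^{-1/2}\mathbf r(v)$ has the form $(Rx)(v)$, where $x$
is real and $\Im(x^\top Rx)\le2$. Apply \eqref{e:key} and \eqref{e:ward} to these two vectors $Rx$, and also to $R\one_{v_1}$. This
gives
\begin{equation}\label{e:off}
 \sum_v\nu(v)r(v)^2\le4\rho,\qquad\sum_{v_1,v_2}\nu(v_1)\nu(v_2)\frac{|R(v_1,v_2)|^2}{y_1y_2}\le\rho .
\end{equation}

\smallskip\noindent\textbf{Step 2: Taylor expansion.}
Let $\omega$ be the Hilbert--Schmidt norm of $Y^{-1/2}\mathcal EY^{-1/2}$. We claim that
\begin{equation}\label{e:taylor}
 |\fa(Q)-\fa(Q_0)-\Im\Tr(Q_0^{-1}\mathcal E)|\le C\omega^2 .
\end{equation}
By \eqref{e:Y}, $Q_0^{-1}\mathcal E$ is similar to a matrix of Hilbert--Schmidt norm at most $\omega$. If $\omega\le1/2$, continuity along
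the segment from $Q_0$ to $Q$ gives $\fa(Q)-\fa(Q_0)=\Im\Tr\log(I+Q_0^{-1}\mathcal E)$, and the logarithmic series gives
\eqref{e:taylor}. If $\omega>1/2$, the left side is at most $2\pi+2\omega\le C\omega^2$.

Again by \eqref{e:Y},
\[
 \omega^2\le C\Big(r(v_1)^2+r(v_2)^2+\frac{|R(v_1,v_2)|^2}{y_1y_2}\Big).
\]
By \eqref{e:off}, the error in \eqref{e:taylor} contributes $O(\rho)$ to the sum. It remains to sum $\fa(Q_0)$ and
\begin{equation}\label{e:linear}
 \Tr(Q_0^{-1}\mathcal E)=-2\sum_{j=1}^2\big(Q_0^{-1}\mathbf r(v_j)\big)_j+2(Q_0^{-1})_{12}R(v_1,v_2)
\end{equation}
against $\Delta\otimes\Delta$.

\smallskip\noindent\textbf{Step 3: the main term.}
Put $\beta(g)=-M_{12}/(M_{11}+g)$ and $\psi(g)=M_{22}+M_{12}\beta(g)$. Applying \eqref{e:schur} to $M+\diag(g,0)$ gives
\begin{equation}\label{e:psi}
 \Im\psi(g)>|\beta(g)|^2\,\Im g\qquad(g\in\Cp).
\end{equation}
We have $\fa(Q_0)=\arg(M_{11}+g_1)+\arg(g_2+\psi(g_1))$. The first term does not depend on $v_2$, so it contributes zero. The
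second contributes at most $\|\alpha\|_*^2$ in absolute value, by Lemma~\ref{l:energy}(b).

\smallskip\noindent\textbf{Step 4: the terms containing $\mathbf r$.}
Fix $v_1$. The quantity $(Q_0^{-1}\mathbf r(v_1))_1$ is a fractional linear function of $g_2$. By \eqref{e:Y}, which holds for every
$g_2\in\Cp$, its modulus is at most $r(v_1)$. By Lemma~\ref{l:energy}(a), its sum against $\Delta(v_2)$ has modulus at most
$r(v_1)\|\alpha\|_*$. Summing over $v_1$ and using \eqref{e:off} gives at most $2\sqrt\rho\,\|\alpha\|_*\le\rho+\|\alpha\|_*^2$. The term $j=2$ is
symmetric.

\smallskip\noindent\textbf{Step 5: the term containing $R(v_1,v_2)$.}
We separate the variables:
\[
 (Q_0^{-1})_{12}=\frac{\beta(g_1)}{g_2+\psi(g_1)}=-i\int_0^\infty a_s(v_1)\,a'_s(v_2)\,ds,
\]
where $a_s(v)=\beta(g(v))e^{is\psi(g(v))}$ and $a'_s(v)=e^{isg(v)}$. By \eqref{e:psi}, both $\int|a_s(v)|^2ds$ and $\int|a'_s(v)|^2ds$ are
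at most $1/(2y(v))$.

For a function $a$ on the old half-edges, let $\Delta a$ be the pointwise product, extended by zero. Testing against $\varphi\in V$,
Cauchy--Schwarz and \eqref{e:key} give
\[
 \|\Pi(\Delta a)\|^2\le\rho\eta\sum_v\nu(v)y(v)|a(v)|^2 .
\]
So $\int\|\Pi(\Delta a_s)\|^2ds\le\rho\eta/2$, and likewise for $a'_s$. Since $R=\Pi R\Pi$ and $\|R\|\le1/\eta$,
\[
 \Big|\sum_{v_1,v_2}\Delta(v_1)\Delta(v_2)(Q_0^{-1})_{12}R(v_1,v_2)\Big|
 \le\frac1\eta\int_0^\infty\|\Pi(\Delta a_s)\|\,\|\Pi(\Delta a'_s)\|\,ds\le\frac\rho2 .
\]
This bounds the last term of \eqref{e:linear}.
\end{proof}

\subsection{Summing the interpolation}

\begin{proposition}[Doubling]\label{p:double}
For all $n\ge3$ and $z=E+i\eta\in\mathcal D$,
\[
 |\E\Theta_{G_{2n}}(z)-2\,\E\Theta_{G_n}(z)|\le C(\log n)^4\eta^{-4}.
\]
\end{proposition}

\begin{proof}
The left side is at most $2\pi n$, so we may assume that $\eta\ge1/n$.

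\smallskip\noindent\textbf{Step 1: from $\Gamma_T$ to $\Gamma_{T-1}$.}
For $\mathbf c\in\{\pm1\}^{2m}$, modify $\Gamma_T$ by letting the $i$th head born at time $T$ use $\nu_T^{c_i}$. Let $\Psi(\mathbf c)$ be the
resulting expectation of $\Theta$, and expand
\[
 \Psi(\mathbf c)=\sum_{S\subset\{1,\dots,2m\}}\hat\Psi(S)\prod_{i\in S}c_i .
\]
Then $\E\Theta_{\Gamma_{T-1}}=\hat\Psi(\emptyset)$, while $\E\Theta_{\Gamma_T}$ is one of the values of $\Psi$. The color symmetry gives
$\Psi(\mathbf c)=\Psi(-\mathbf c)$. Hence $\hat\Psi(S)=0$ when $|S|=1$.

If $|S|\ge2$, let $u_1,u_2$ be two heads with indices in $S$. In the average that defines $\hat\Psi(S)$, first average over the two
corresponding signs. By Lemma~\ref{l:attach}, the result is, up to sign,
\[
 \E\sum_{v_1,v_2}\Delta(v_1)\Delta(v_2)\,\fa(Q(v_1,v_2))
\]
for a configuration $\Gamma$ as in Section~\ref{s:conc}. On $\mathcal G$ we apply Propositions~\ref{p:second} and~\ref{p:conc}. Off
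$\mathcal G$ we use $0<\fa<2\pi$. This gives $|\hat\Psi(S)|\le C\ell^3/(T\eta^4)$. Summing over $S$ and over $3\le T\le n$, we get
\[
 |2\,\E\Theta_{G_n}-\E\Theta_{\Gamma_2}|=|\E\Theta_{\Gamma_n}-\E\Theta_{\Gamma_2}|\le C(\log n)^4\eta^{-4}.
\]

\smallskip\noindent\textbf{Step 2: from $\Gamma_2$ to $G_{2n}$.}
For $t\ge3$, identify the half-edges of colors $+$ and $-$ born at time $t$ with those of $G_{2n}$ born at times $2t-1$ and $2t$,
respectively. Call the remaining $O(1)$ half-edges of either graph \emph{initial}.

Consider a head of $\Gamma_2$ born at time $t$, and the set of half-edges of $\Gamma_2$ born at times $3,\dots,t-1$. In both graphs, the
pointer law of this head is proportional to weight on this set and gives it mass $1-O(1/t)$. So we can couple the pointers,
independently over heads, so that they agree and are not initial, except with probability $O(1/t)$.

Cut the exceptional heads in both graphs. Their expected number is $O(\log n)$. After cutting, the two graphs coincide apart
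from the components formed by initial half-edges. Each cut changes $\Theta$ by at most $\pi$, so
$|\E\Theta_{\Gamma_2}-\E\Theta_{G_{2n}}|\le C\log n$.
\end{proof}

\section{Extension to test functions and convergence of the ESD}\label{s:end}

\subsection{Removing the smoothing}

\begin{lemma}[Bias for smooth functions]\label{l:smooth}
For $n\ge3$ and $\chi\in C^4(\R)$ supported in $[-1,3]$,
\[
 \Big|\int\chi(x)(\bar F_n(x)-F(x))\,dx\Big|\le C\varepsilon_n^5\big(\|\chi\|_1+\|\chi^{(4)}\|_1\big).
\]
\end{lemma}

\begin{proof}
Let $u$ be the Poisson extension of $\bar F_n-F$ to $\Cp$. It is harmonic, and $|u|\le1$. By \eqref{e:theta} and \eqref{e:weak},
\[
 \pi u(z)=\sum_{j\ge0}\Big(\frac{\E\Theta_{G_{2^jn}}(z)}{2^jn}-\frac{\E\Theta_{G_{2^{j+1}n}}(z)}{2^{j+1}n}\Big).
\]
With $A=(\log n)^4/n$, Proposition~\ref{p:double} gives $|u(E+i\eta)|\le C\min(1,A\eta^{-4})$ on $\mathcal D$.

Put $\mathcal I(\eta)=\int\chi(E)u(E+i\eta)\,dE$. The integral to be bounded is $\mathcal I(0+)$. Since $u$ is harmonic, integration by
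parts gives $\mathcal I^{(4)}(\eta)=\int\chi^{(4)}(E)u(E+i\eta)\,dE$. Normalize so that $\|\chi\|_1+\|\chi^{(4)}\|_1=1$. On $[1/2,1]$, both
$\mathcal I$ and $\mathcal I^{(4)}$ are $O(A)$, and hence so are the intermediate derivatives. Taylor's formula at $\eta=1$ now yields
\[
 |\mathcal I(0+)|\le CA+C\int_0^1\eta^3\min(1,A\eta^{-4})\,d\eta\le CA\log n=C\varepsilon_n^5.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{t:main}}

\noindent\textbf{Part 4.}
We may assume that $\varepsilon:=\varepsilon_n\le1/2$. Let $f$ be in the unit ball of $C^k[0,2]$. Extend it to a function supported in
$[-1/2,5/2]$ with $C^k$ norm at most $C$. Fix a smooth kernel supported in $[-1,1]$, with integral one and vanishing moments of
orders $1$ to $4$. Let $f_\varepsilon$ be the convolution of $f$ with this kernel at scale $\varepsilon$. Then
\[
 \|f-f_\varepsilon\|_\infty\le C\varepsilon^k,\qquad\|f_\varepsilon'\|_1\le C,\qquad\|f_\varepsilon^{(5)}\|_1\le C\varepsilon^{k-5}.
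\]
Since $\int f_\varepsilon\,d(\bar\mu_n-\mu)=-\int f_\varepsilon'(\bar F_n-F)$, Lemma~\ref{l:smooth} gives
$|\int f\,d(\bar\mu_n-\mu)|\le C\varepsilon^k$.

\smallskip\noindent\textbf{Part 1.}
The form $\sigma^2$ is defined by \eqref{e:sigma}. The first assertion follows from Proposition~\ref{p:clt} and Lemma~\ref{l:bd}. The
second follows from Part 4, because $\sqrt n\,\varepsilon_n^3=n^{-1/10}(\log n)^3\to0$.

\smallskip\noindent\textbf{Part 2.}
The first assertion is in Proposition~\ref{p:pos}. The points $q_k$ accumulate at $m^{-1/2}\in(0,1]$. So if $f$ is real-analytic near
$[0,2]$ and all $b_k(f)$ vanish, then $f(1+x)+f(1-x)=2f(1)$ on $[-1,1]$. Together with Proposition~\ref{p:pos}, this proves the
equivalence.

For $f(x)=1/(x-z)$, Part 1 and the Cram\'er--Wold device give a joint Gaussian limit for the real and imaginary parts. It is
nonzero because
\[
 b_1(f)=\frac{2q_1^2}{(1-z)\big((1-z)^2-q_1^2\big)}\ne0 .
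\]

\smallskip\noindent\textbf{Part 3.}
By Part 4 we may replace $\mu$ by $\bar\mu_n$. Lemma~\ref{l:bd} gives $\sqrt n\,\E\|F_n-\bar F_n\|_1\le2\sqrt m$, so the sequence is
bounded. Given $\tau>0$, the Arzel\`a--Ascoli theorem provides finitely many $f_j$ in the unit ball of $C^3$ such that every $f$ in
that ball has $\|f'-f_j'\|_\infty\le\tau$ for some $j$. Then
\[
 0\le\sqrt n\,\E\,\dd_3(\mu_n,\bar\mu_n)-\E\max_j\Big|\sqrt n\int f_j\,d(\mu_n-\bar\mu_n)\Big|\le2\sqrt m\,\tau .
\]
The maximum converges in law by Part 1 and the Cram\'er--Wold device. It is bounded in $L^2$, so its expectation converges. As
$\tau$ is arbitrary, the limit in Part 3 exists. It is positive because $f(x)=(1-x)^2/2$ lies in the unit ball and has
$\sigma^2(f)>0$.

\smallskip\noindent\textbf{Part 5.}
Integration by parts gives
\[
 \dd_1(\mu_n,\bar\mu_n)\le2\|F_n-\bar F_n\|_\infty,\qquad
 |\fm_n(z)-\E\fm_n(z)|\le\frac\pi\eta\|F_n-\bar F_n\|_\infty,
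\]
where $\eta=\Im z$. Lemma~\ref{l:bd} bounds both right sides almost surely. The Wasserstein estimate then follows from Part 4.

Finally, let $\chi(x)$ be $(x-z)^{-2}$ times a fixed smooth cutoff that equals $1$ on $[0,2]$ and is supported in $[-1,3]$.
Lemma~\ref{l:smooth} gives $|\E\fm_n(z)-\fm(z)|\le C\varepsilon_n^5(\eta^{-1}+\eta^{-5})$ for all $z\in\Cp$. Since
$\varepsilon_n^5\le C\sqrt{(\log n)/n}$, the stated bound follows. \qed

\begin{thebibliography}{99}\small
\bibitem{BA} A.-L. Barab\'asi and R. Albert, Emergence of scaling in random networks, \emph{Science} 286 (1999).
\bibitem{BB} V. Batagelj and U. Brandes, Efficient generation of large random networks, \emph{Phys. Rev. E} 71 (2005).
\bibitem{BGT} M. Bayati, D. Gamarnik and P. Tetali, Combinatorial approach to the interpolation method and scaling limits
in sparse random graphs, \emph{Ann. Probab.} 41 (2013).
\bibitem{BGM} F. Benaych-Georges, A. Guionnet and C. Male, Central limit theorems for linear statistics of heavy tailed
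random matrices, arXiv:1301.0448.
\bibitem{BBCS} N. Berger, C. Borgs, J. T. Chayes and A. Saberi, Asymptotic behavior and distributional limits of
preferential attachment graphs, \emph{Ann. Probab.} 42 (2014).
\bibitem{BES} S. Bhamidi, S. N. Evans and A. Sen, Spectra of large random trees, \emph{J. Theoret. Probab.} 25 (2012).
\bibitem{BL} C. Bordenave and M. Lelarge, Resolvent of large random graphs, \emph{Random Structures Algorithms} 37 (2010).
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.
\bibitem{CGTV} C.-F. Chen, J. Garza-Vargas, J. A. Tropp and R. van Handel, A new approach to strong convergence,
\emph{Ann. of Math.} (2026).
\bibitem{DW} K. Dadedzi and S. Wagner, On the distribution of eigenvalues of increasing trees, arXiv:2208.05575.
\bibitem{DGM} P. Duren, E. A. Gallardo-Guti\'errez and A. Montes-Rodr\'iguez, A Paley--Wiener theorem for Bergman spaces
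with application to invariant subspaces, \emph{Bull. Lond. Math. Soc.} 39 (2007).
\bibitem{GHHR} A. Garavaglia, R. S. Hazra, R. van der Hofstad and R. Ray, Universality of the local limit of preferential
attachment models, arXiv:2212.05551.
\bibitem{GT} F. Guerra and F. L. Toninelli, The thermodynamic limit in mean field spin glass models,
\emph{Comm. Math. Phys.} 230 (2002).
\bibitem{HT} U. Haagerup and S. Thorbj{\o}rnsen, A new application of random matrices:
$\mathrm{Ext}(C^*_{\mathrm{red}}(F_2))$ is not a group, \emph{Ann. of Math.} 162 (2005).
\bibitem{HH} P. Hall and C. C. Heyde, \emph{Martingale Limit Theory and Its Application}, Academic Press, 1980.
\bibitem{Kh} M. Kharouf, Limiting empirical spectral measure of the normalized Laplacian in preferential attachment
graphs, arXiv:2603.04076.
\bibitem{Lo} T. Y. Y. Lo, Weak local limit of preferential attachment random trees with additive fitness, arXiv:2103.00900.
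\bibitem{MR} S. J. Miller and A. Rysmakhanov, Spectral properties of dense Barab\'asi--Albert graphs, arXiv:2606.20816.
\bibitem{MV} D. Montealegre and V. Vu, Spectrum of complex networks, arXiv:1809.05469.
\bibitem{PY} M. D. Penrose and J. E. Yukich, Central limit theorems for some graphs in computational geometry,
\emph{Ann. Appl. Probab.} 11 (2001).
\bibitem{ST} M. Shcherbina and B. Tirozzi, Central limit theorem for fluctuations of linear eigenvalue statistics of large
random graphs, arXiv:0911.5684.
\bibitem{SY} A. Sly and S. Yang, Cutoff for simple random walk on preferential attachment graphs, arXiv:2611.00717.
\end{thebibliography}

\end{document}
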